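# Learning Auctions with Robust Incentives from One Phantom Bid

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Cummings, Kumar, Morgenstern and Taggart showed that a seller can learn a nearly optimal multi-unit auction from the bids of returning, strategic bidders. Their proof rests on differential privacy. We give a short proof of their incentive and revenue guarantees with simpler mechanisms, for which no privacy is claimed. Values are independent and bounded, and each bidder belongs to one population and attends at most $k$ rounds of a fixed schedule.

The seller adds to each population's past bids one phantom bid at the top of the value range, gives it a uniformly random weight, and runs the empirical Myerson auction. This makes truthful bidding an approximate equilibrium. The revenue loss has no discretization term and is linear, rather than quadratic, in the number of populations, up to a logarithmic factor. When bidders observe only their own outcomes, a two-phase variant has an exact equilibrium with nearly truthful bids and nearly optimal revenue.

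## 1 Introduction

A seller who sets tomorrow's prices from today's bids gives returning bidders a reason to lie. If one bidder attends every round, this can defeat learning altogether [3]. Abernethy et al. [1] considered a market in which $J$ items are sold in each of $T$ rounds to bidders from $n$ populations. Values lie in $[0,h]$, and nobody attends more than $k$ rounds.

Their main result [1, Theorems 13 and 14] gives, for each $\epsilon\in(0,1)$, a mechanism in which misreporting in a round gains a bidder at most $kh\epsilon(2+1/T)$. With high probability, its average expected revenue under truthful bidding falls short of the optimum by at most

$$\beta J+\tilde O\Big(hn^2\Big(\frac1{\sqrt T}+\frac1{\epsilon T}\Big)\Big),$$

where $\beta$ is a discretization parameter. A companion result [1, Theorems 19 and 20] obtains nearly truthful bids in an exact equilibrium.

The first proof maintains private distribution estimates by two-fold tree aggregation. The second adds the exponential mechanism, black-box payments, joint differential privacy, and a hypothesis that bid distributions drift slowly.

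### 1.1 Results and Techniques

We prove both results without these tools, in the model of Section 2.

- **Approximate equilibrium (Theorem 7).** A misreport gains at most $(k-1)h\epsilon$. Under truthful bidding, with probability at least $1-\alpha$, the average revenue loss is at most
$$3nh\left(2\sqrt{\frac{\ln(2nT/\alpha)}{T}}+\frac{1+\ln T}{\epsilon T}\right).$$
- **Exact equilibrium (Theorem 10).** If bidders see only their own outcomes, then for each $\eta\in(0,h]$ a second mechanism has an exact equilibrium with all bids within $\eta$ of values. With the other parameters fixed, its average revenue loss is $J\eta+O(T^{-1/3})$ with probability at least $1-\alpha$.

The simplification comes from asking less of the estimator. Privacy stabilizes the whole distribution of the learned auction, whereas incentives require only that a bidder's expected utility be stable. In Myerson's auction a bidder faces a monopoly price for her own population. Up to a constant, that price is the derivative of the monopoly profit with respect to the phantom's weight. Averaging over the weight therefore expresses her utility through the optimal profit itself, which one bid can barely move (Lemma 8).

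Our mechanisms differ from those of [1]. We recover their incentive and average revenue guarantees, but not the privacy statements used there as intermediate steps.

### 1.2 Related Work

Liu, Huang and Wang [14] used privacy to learn an anonymous reserve price, and [1] extended that approach to Myerson's auction. Several later papers give simpler methods for related problems. Deng et al. [8] analyze two-phase empirical revenue maximization for an anonymous reserve, with a weaker truthfulness rate than [1] but against multi-round deviations. Huh and Kandasamy [11] combine Hedge with a penalty mechanism, for discrete types and a finite mechanism class. We use their observation that stability of each round separately can suffice. In [12] they replace privacy by sparse updates, with one buyer per round. To our knowledge, none of these arguments gives the bounds above.

The phantom bid is a linear perturbation in the style of follow-the-perturbed-leader [13]. Perturbing by fake bids appears in [7, 10], and monotonicity of a perturbed optimizer is used to prove stability in [2, 19]. We have not found the utility identity of Lemma 8 in earlier work.

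Our description of Myerson's auction follows the monopoly interpretation of Bulow and Roberts [5]. Bounds like Lemma 9 are known. Brustle, Cai and Daskalakis [4] prove one for a single item using the revenue monotonicity of [9]; see also [6] and [1, Theorem 27]. We give a direct proof that uses none of these results. In Section 4, the random price follows [18, 14, 1], the two phases follow [8], and rounding bids to secure an equilibrium follows [12].

## 2 Model and Preliminaries

In each round $t\le T$, the seller offers $J\le n$ identical items to $n$ unit-demand bidders, one from each of $n$ disjoint populations. The bidder from population $i$ draws a fresh, independent value from a distribution $D_i$ on $[0,h]$ that is unknown to the seller. No regularity is assumed.

The schedule of attendance is fixed and known to the bidders, and each bidder attends at most $k$ rounds. The seller does not use identities. Utilities are quasi-linear and add across rounds. A bidder observes only her own values, bids, allocations and payments.

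For a distribution $F$, let $\bar F(p)=\Pr_{w\sim F}[w\ge p]$. Let $\mathrm{Rev}(\mathcal M;\mathbf D)$ be the expected revenue of a one-round mechanism on truthful bids from $\mathbf D=\prod_iD_i$. Let $\mathrm{OPT}$ be its supremum over Bayesian incentive compatible (BIC), interim individually rational mechanisms. We write $R_t$ for the expected revenue of round $t$, given the past and the auction selected for that round.

### 2.1 Incentive Notions

We use the two notions of [1].

**Definition 1.** A mechanism is *$\eta$-utility-approximate BIC* if, when everyone bids truthfully, no bidder at any history can raise her total expected utility by more than $\eta$ by changing her current bid.

This one-round deviation is the one bounded in [1, Theorem 13]; see also [8, Section 2.4]. We will bound multi-round deviations as well.

**Definition 2.** A mechanism is *$\eta$-bid-approximate BIC* if it has an exact perfect Bayesian equilibrium in which every bid, at every history, is within $\eta$ of the bidder's value.

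### 2.2 Standard Tools

We cite three classical facts. The third is used only for the existence of an equilibrium in Section 4.

**Fact 3** (Myerson [17]). *In a BIC, interim individually rational mechanism, a bidder's interim allocation probability $y(v)$ is nondecreasing, and her interim payment is at most $vy(v)-\int_0^vy(s)\,ds$.*

**Fact 4** (Dvoretzky–Kiefer–Wolfowitz inequality [15]). *If $F_m$ is the empirical distribution of $m$ independent draws from $F$, then $\Pr[\sup_p|\bar F_m(p)-\bar F(p)|>\gamma]\le2e^{-2m\gamma^2}$.*

**Fact 5** (Milgrom and Weber [16]). *A Bayesian game with finitely many players, finite action sets, independent real types and bounded measurable payoffs has an equilibrium in behavior strategies.*

### 2.3 Myerson's Auction in Terms of Prices

Let $H$ be a finitely supported distribution on $[0,h]$ with an atom at $h$. For a cost $\lambda\in[0,h]$, the monopoly profit is

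$$\pi(\lambda)=\max_{p\in[0,h]}(p-\lambda)\bar H(p).$$

Call the maximizers *$\lambda$-optimal prices*. They lie in the support of $H$ and are at least $\lambda$. Thus $\pi$ is a maximum of finitely many lines, with flatter lines belonging to higher prices. It follows that the least $\lambda$-optimal price $P(\lambda)$ is a nondecreasing step function. Moreover $\pi(h)=0$, and $\pi'(\lambda)=-\bar H(P(\lambda))$ at all but finitely many points.

Define the *score* of a bid $b$ by

$$\phi(b)=\int_0^h\mathbf 1\{P(\mu)\le b\}\,d\mu. \tag{1}$$

This is the positive part of the ironed virtual value, although we use only the formula. The integrand is nonincreasing in $\mu$, so

$$\mathbb E_{w\sim H}(\phi(w)-\lambda)_+=\int_\lambda^h\bar H(P(\mu))\,d\mu=\pi(\lambda). \tag{2}$$

Given such distributions $\mathbf H=(H_1,\dots,H_n)$, the auction $\mathcal M_{\mathbf H}$ ranks bidders by their scores $\phi_i(b_i)$, breaking ties by index. Those among the first $J$ who have positive scores win. Each winner pays the least bid with which she would have won.

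Let $x_i$ indicate that bidder $i$ wins. Let $\lambda_i$ be the $J$-th largest score among the other bidders, or $0$ if $J=n$.

**Lemma 6.** *There is a $\lambda_i$-optimal price $p_i$ for $H_i$, not depending on $b_i$, such that bidder $i$ pays $p_ix_i$ and $x_i=\mathbf 1\{b_i\ge p_i\}$. The only exception is that, when $p_i=\lambda_i=h$, she may lose with every bid. In all cases, truthful bidding gives her utility $(v_i-p_i)_+$, and no bid gives more.*

*Proof.* Depending on the tie-breaking, her winning condition is either $\phi_i(b_i)>\lambda_i$ or $\phi_i(b_i)\ge\lambda_i$, the latter only if $\lambda_i>0$. If the condition is $\phi_i(b_i)>h$, she cannot win, and we set $p_i=h$. Otherwise (1) turns the two conditions into $b_i\ge P_i(\lambda_i+)$ and $b_i\ge P_i(\lambda_i-)$, respectively. Both one-sided limits are $\lambda_i$-optimal, since $P_i$ is a step function and $\pi_i$ is continuous. ∎

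## 3 Utility-Approximate BIC Online Auction

For a list $B$ of $m\ge0$ numbers in $[0,h]$ and a weight $\theta>0$, define

$$H_{B,\theta}=\frac{\theta\,\delta_h+\sum_{b\in B}\delta_b}{\theta+m},$$

where $\delta_b$ is the point mass at $b$. The term $\theta\delta_h$ is the phantom bid. It enters the estimate but never competes for an item.

> **Algorithm 1: Empirical Myerson auction with a phantom bid**
>
> **Input:** $\epsilon\in(0,1]$. Start with empty lists $B_1,\dots,B_n$.
>
> **For** $t=1,\dots,T$:
> 1. For each $i$, draw a fresh, independent $\theta_i$ uniformly from $(0,1/\epsilon]$, and set $H_i=H_{B_i,\theta_i}$.
> 2. Collect the bids and run $\mathcal M_{\mathbf H}$.
> 3. Append the bid from population $i$ to $B_i$, for each $i$.

**Theorem 7.** *Let $\epsilon\in(0,1]$ and $\alpha\in(0,1)$. In the model of Section 2, Algorithm 1 has the following properties.*

*(a) Suppose the other bidders are truthful. From any history on, a strategy that misreports in at most $r$ rounds gains at most $r(k-1)h\epsilon$ in expectation over truthful bidding. In particular, the algorithm is $(k-1)h\epsilon$-utility-approximate BIC.*

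*(b) Let $\ell=\ln(2nT/\alpha)$. Under truthful bidding, with probability at least $1-\alpha$, every round satisfies $R_t\ge\mathrm{OPT}-3nh\big(\sqrt{\ell/t}+1/(\epsilon t)\big)$, and hence*

$$\frac1T\sum_{t=1}^TR_t\ \ge\ \mathrm{OPT}-3nh\left(2\sqrt{\frac\ell T}+\frac{1+\ln T}{\epsilon T}\right).$$

Running the algorithm with $\epsilon/k$ bounds the gain from *every* strategy by $kh\epsilon$, at the cost of a factor $k$ in the last term. Each part of the theorem follows from one lemma.

### 3.1 Stable Distribution Estimation

One bid can move an empirical monopoly price a long way. The next lemma shows that, on average over the phantom's weight, it hardly moves the buyer's utility.

**Lemma 8.** *Fix $v,\lambda\in[0,h]$. Let $\theta$ be uniform on $(0,1/\epsilon]$, and let $p_\theta$ be any $\lambda$-optimal price for $H_{B,\theta}$. Then $u(B)=\mathbb E(v-p_\theta)_+$ does not depend on the choice of optimal prices, and changing one entry of $B$ changes $u(B)$ by at most $h\epsilon$.*

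*Proof.* Let $N(p)$ count the entries of $B$ that are at least $p$. Normalization does not affect maximizers, so $p_\theta$ attains

$$Q(\theta)=\max_{p\in[\lambda,h]}(p-\lambda)\big(N(p)+\theta\big).$$

On $\theta\ge0$, the function $Q$ is a maximum of finitely many lines. It is therefore convex, with $Q'(\theta)=p_\theta-\lambda$ at all but finitely many points. Hence $v-\lambda-Q'(\theta)$ is nonincreasing, and the integral of its positive part is its largest integral over an initial interval:

$$u(B)=\epsilon\int_0^{1/\epsilon}\big(v-\lambda-Q'(\theta)\big)_+\,d\theta=\epsilon\max_{0\le\tau\le1/\epsilon}\big[(v-\lambda)\tau-Q(\tau)+Q(0)\big].$$

Raising one entry of $B$ raises each $N(p)$ by $0$ or $1$, so it raises every value of $Q$ by an amount in $[0,h]$. The bracket thus changes by at most $h$ in absolute value, for every $\tau$. Lowering an entry is the reverse operation. ∎

### 3.2 Revenue on Nearby Distributions

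We next show that an accurate estimate yields a nearly optimal auction. Theorem 7 needs only the case $\Delta=0$. The shift $\Delta$ will absorb the bidders' misreports in Section 4.

**Lemma 9.** *Let each $H_i$ be finitely supported on $[0,h]$ with an atom at $h$. Suppose that $\gamma,\Delta\ge0$ and*

$$\bar D_i(p+\Delta)-\gamma\ \le\ \bar H_i(p)\ \le\ \bar D_i(p)+\gamma\qquad\text{for all }i\text{ and all }p\in[0,h].$$

*Then $\mathrm{Rev}(\mathcal M_{\mathbf H};\mathbf D)\ge\mathrm{OPT}-J\Delta-3nh\gamma$.*

*Proof.* Independently for each $i$, generate $v_i\sim D_i$ and $w_i\sim H_i$ as nondecreasing functions of one uniform random variable. Put $s_i=\phi_i(v_i)$ and $\psi_i=\phi_i(w_i)$. Let $W$ be the expected sum of the $J$ largest $\psi_i$. We compare both revenues with $W$.

*Step 1: $\mathrm{OPT}\le W+J\Delta+nh\gamma$.* Let $U$ be an interval $[p,h]$ or $(p,h]$ with $p\in[0,h]$. By the coupling, there is a $\lambda\in[0,h]$ such that $\psi_i\ge\lambda$ when $v_i\in U$, and $\psi_i\le\lambda$ otherwise. Then

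$$(p-\Delta-\lambda)\Pr[v_i\in U]\ \le\ \pi_i(\lambda)+h\gamma\ =\ \mathbb E\big[(\psi_i-\lambda)\mathbf 1_U(v_i)\big]+h\gamma.$$

The inequality is trivial if $p-\Delta<\lambda$, and otherwise follows from $\Pr[v_i\in U]\le\bar H_i(p-\Delta)+\gamma$. The equality is (2). Cancelling the terms in $\lambda$ gives

$$p\Pr[v_i\in U]\le\mathbb E\big[(\psi_i+\Delta)\mathbf 1_U(v_i)\big]+h\gamma. \tag{3}$$

Take any BIC, interim individually rational mechanism, with allocation $x^*$ and interim allocations $y_i$. For $z\in[0,1]$, the set $U_z=\{v:y_i(v)>z\}$ is an interval of the above form, with left endpoint $p_z$. The payment bound in Fact 3 equals $\int_0^1p_z\mathbf 1_{U_z}(v)\,dz$. Integrating (3) over $z$ therefore bounds bidder $i$'s expected payment by

$$\mathbb E[(\psi_i+\Delta)y_i(v_i)]+h\gamma=\mathbb E[(\psi_i+\Delta)x_i^*(\mathbf v)]+h\gamma,$$

where we used that $(v_i,w_i)$ is independent of $\mathbf v_{-i}$. At most $J$ bidders win, so summing over $i$ completes the step.

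*Step 2: $\mathrm{Rev}(\mathcal M_{\mathbf H};\mathbf D)\ge W-2nh\gamma$.* Run $\mathcal M_{\mathbf H}$ on $\mathbf v$. Let $\lambda^*$ be the $(J+1)$-st largest $s_i$, or $0$ if $J=n$. Each of the first $J$ bidders in the ranking has $\lambda_i=\lambda^*$, and all of them win if $\lambda^*>0$. Every other bidder has $s_i\le\lambda^*$. Hence

$$\sum_i\lambda_ix_i=J\lambda^*\qquad\text{and}\qquad(\psi_i-\lambda^*)_+\le(\psi_i-\lambda_i)_++(\psi_i-s_i)_+. \tag{4}$$

The events $\{v_i\ge p\}$ and $\{w_i\ge p\}$ are nested, so $\Pr[v_i<p\le w_i]\le\gamma$. By (1),

$$\mathbb E(\psi_i-s_i)_+=\int_0^h\Pr[v_i<P_i(\mu)\le w_i]\,d\mu\le h\gamma. \tag{5}$$

Conditioning on $\mathbf v_{-i}$ fixes $\lambda_i$ and $p_i$. By Lemma 6, the hypothesis and (2),

$$\mathbb E[(p_i-\lambda_i)x_i\mid\mathbf v_{-i}]=(p_i-\lambda_i)\bar D_i(p_i)\ge\pi_i(\lambda_i)-h\gamma=\mathbb E[(\psi_i-\lambda_i)_+\mid\mathbf v_{-i}]-h\gamma.$$

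Summing over $i$ and applying (4) and (5) yields

$$\mathbb E\sum_ip_ix_i\ \ge\ \mathbb E\Big[J\lambda^*+\sum_i(\psi_i-\lambda^*)_+\Big]-2nh\gamma.$$

The bracket is at least the sum of any $J$ of the $\psi_i$, so its expectation is at least $W$. ∎

### 3.3 Truthfulness Guarantees of Algorithm 1

*Proof of Theorem 7(a).* Consider a bidder from population $i$. Fix all past bids, all present and future values, and her private randomness. Run her deviation and the truthful strategy with the same phantom weights.

Take one of her remaining rounds, and condition on every weight except that round's $\theta_i$. The other populations have the same lists, weights and bids in both runs. Thus $\lambda_i$ is the same fixed number in both. The conditioning also fixes population $i$'s lists, $B$ in the truthful run and $B'$ in the other, and these differ in at most $r$ entries.

By Lemmas 6 and 8, her expected utility in this round is $u(B)$ in the truthful run, and at most $u(B')\le u(B)+rh\epsilon$ in the other. In her first remaining round $B=B'$, and at most $k-1$ of her rounds follow it. The bound holds for every choice of the quantities we fixed, so it holds under any beliefs. ∎

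### 3.4 Revenue Analysis for Algorithm 1

*Proof of Theorem 7(b).* In round $t\ge2$, each list holds $t-1\ge t/2$ independent values. By Fact 4 and a union bound, with probability at least $1-\alpha$, the empirical tail of $B_i$ is uniformly within $\sqrt{\ell/t}$ of $\bar D_i$ for all $i$ and all $t\ge2$. The phantom raises each tail probability by an amount between $0$ and

$$\frac{\theta_i}{\theta_i+t-1}\le\frac1{1+\epsilon(t-1)}\le\frac1{\epsilon t}.$$

Lemma 9 therefore applies with $\Delta=0$ and $\gamma=\sqrt{\ell/t}+1/(\epsilon t)$. It also applies in round $1$, where this $\gamma$ is at least $1$. Average over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le1+\ln T$. ∎

## 4 Bid-Approximate BIC Online Auction

In an exact equilibrium, a bid might also matter through the reactions of other bidders. Abernethy et al. limit these reactions by making allocations and payments private. We remove them by learning only from rounds in which bidders do not compete.

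> **Algorithm 2: Two-phase auction with a phantom bid**
>
> **Input:** $\eta\in(0,h]$ and an integer $m$ with $1\le m\le T$. Set $K=\lceil2h/\eta\rceil$, $\beta=h/K$ and $\epsilon=J/(2nkK^2)$. Start with empty lists.
>
> **Learning rounds** $t\le m$:
> 1. Round the bid from each population $i$ to the nearest point $c_i$ of $G=\{0,\beta,\dots,h\}$, breaking ties upward.
> 2. Choose $J$ bidders uniformly at random. Independently, choose a price $q$ uniformly from the $K$ midpoints $\beta/2,3\beta/2,\dots,h-\beta/2$. Sell at price $q$ to each chosen bidder with $c_i>q$.
> 3. Append $(c_i-\beta)_+$ to $B_i$, for each $i$.
>
> **Selling rounds** $t>m$: perform steps 1 and 2 of Algorithm 1, leaving the lists unchanged.

**Theorem 10.** *In the model of Section 2, Algorithm 2 is $\eta$-bid-approximate BIC. It has an exact perfect Bayesian equilibrium in which, at every history, bids are within $\beta\le\eta/2$ of values in learning rounds and are truthful in selling rounds. In this equilibrium, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

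$$\frac1T\sum_{t=1}^TR_t\ \ge\ \mathrm{OPT}-J\eta-\frac{hJm}T-3nh\left(\sqrt{\frac{\ln(2n/\alpha)}{2m}}+\frac{18nkh^2}{J\eta^2m}\right).$$

### 4.1 Truthfulness Guarantees of Algorithm 2

We first construct an equilibrium and then locate its bids.

*Existence.* Let everyone bid truthfully at every history of the selling rounds. Bids in these rounds then affect neither the lists nor anyone else's bids, so this is optimal under any beliefs by Lemma 6. A bidder's expected total utility from the selling rounds is now a bounded function $g$ of all the rounded learning bids. Her expected utility in a learning round, with value $v$ and rounded bid $c$, is

$$f(v,c)=\frac J{nK}\sum_{\text{midpoints }q<c}(v-q).$$

Create one *agent* for each bidder, each of her learning rounds, and each possible sequence of her earlier rounded bids. Each agent draws an independent value from the bidder's distribution and chooses an action in $G$. The actions determine a path for each bidder: her first agent's action selects her second agent, and so on.

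To define an agent's payoff, start her bidder's path at that agent, with the listed earlier bids, and let the other bidders follow their paths from the beginning. The payoff is the sum of $f$ along this path, plus the bidder's $g$. This game has an equilibrium by Fact 5. After a change on null sets, which affects no other agent's expected payoff, every type of every agent plays a best response.

Let each bidder follow her agents. In learning rounds her observations are independent of the other bidders' values and bids, whether or not she has deviated. Her belief about them is thus the prior induced by their strategies, and her continuation utility is the expected payoff of her current agent. In selling rounds, assign beliefs by Bayes' rule where it applies, and arbitrarily elsewhere. No one-round deviation is profitable at any history. By backward induction, no deviation is profitable at all.

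*Location of the bids.* Suppose that at some learning history a bidder with value $v$ may play $c$, where $|c-v|\ge\beta$. Let her instead bid the adjacent grid point in the direction of $v$, and then continue as if she had bid $c$.

This changes her purchase decision at exactly one midpoint. That midpoint is at least $\beta/2$ from $v$, and the change is in her favor. Her current expected utility therefore rises by at least

$$\frac J{nK}\cdot\frac\beta2=kh\epsilon.$$

All other learning bids are unchanged, so at most one entry of her population's list changes, and no other list does. By Lemmas 6 and 8, applied as in Section 3.3, she loses at most $h\epsilon$ in each of at most $k-1$ selling rounds. The deviation is strictly profitable, a contradiction. Hence $|c-v|<\beta$. ∎

### 4.2 Revenue Analysis for Algorithm 2

*Proof of the revenue bound.* By Section 4.1, a learning value $v$ produces a list entry in $[v-2\beta,v]\subseteq[v-\eta,v]$. The learning values are independent even if the bids are not. By Fact 4, with probability at least $1-\alpha$, their empirical tails are uniformly within $\sqrt{\ln(2n/\alpha)/(2m)}$ of $\bar D_i$ for every $i$.

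The phantom raises each tail probability by an amount between $0$ and $1/(\epsilon m)$. Lemma 9 thus applies in every selling round with

$$\Delta=\eta,\qquad\gamma=\sqrt{\frac{\ln(2n/\alpha)}{2m}}+\frac1{\epsilon m}.$$

Since $K\le3h/\eta$, we have $1/\epsilon\le18nkh^2/(J\eta^2)$. Each learning round loses at most $\mathrm{OPT}\le hJ$. Averaging over the rounds proves Theorem 10. ∎

**Comparison with [1].** Write $\epsilon_0$ for the privacy parameter of their second mechanism and $\rho$ for its probability of posting a random price. Their bid tolerance is at least $\eta_0=h\sqrt{6k\epsilon_0/(\rho J)}$. The proof of their Theorem 20, keeping leading terms in $T$, bounds the average loss by

$$J\eta_0+hnJ^{2/3}\,\tilde O(T^{-1/4})+\frac{J\ln n+h\ln(1/\rho)}{\epsilon_0}+2\rho hJ,$$

plus a discretization term, and then chooses $\rho$.

Take $\eta=\min\{\eta_0,h\}$ and $m=\lceil T^{2/3}\rceil$ in Theorem 10. This meets their tolerance. With the other parameters fixed, the loss is at most $J\eta_0+O(T^{-1/3})$, and no hypothesis on the drift of bids is needed. Alternatively, taking $\eta=hT^{-1/4}$ and $m=\lceil T^{3/4}\rceil$ makes both the tolerance and the entire loss $O(T^{-1/4})$, for fixed $n,k,h$ and $\alpha$.

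## References

[1] J. Abernethy, R. Cummings, B. Kumar, J. Morgenstern and S. Taggart. Learning auctions with robust incentive guarantees. *NeurIPS*, 2019.

[2] N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.

[3] K. Amin, A. Rostamizadeh and U. Syed. Learning prices for repeated auctions with strategic buyers. *NeurIPS*, 2013.

[4] J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. *EC*, 2020. arXiv:1911.02146.

[5] J. Bulow and J. Roberts. The simple economics of optimal auctions. *Journal of Political Economy*, 97(5), 1989.

[6] Z. Chen, Z. Huang, D. Majdi and Z. Yan. Strong revenue (non-)monotonicity of single-parameter auctions. arXiv:2205.08062.

[7] C. Daskalakis and V. Syrgkanis. Learning in auctions: Regret is hard, envy is easy. *FOCS*, 2016.

[8] X. Deng, R. Lavi, T. Lin, Q. Qi, W. Wang and X. Yan. A game-theoretic analysis of the empirical revenue maximization algorithm with endogenous sampling. *NeurIPS*, 2020. arXiv:2010.05519.

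[9] N. Devanur, Z. Huang and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.

[10] M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis and J. Wortman Vaughan. Oracle-efficient online learning and auction design. *FOCS*, 2017.

[11] J. S. Huh and K. Kandasamy. Nash incentive-compatible online mechanism learning via weakly differentially private online learning. *ICML*, 2024. arXiv:2407.04898.

[12] J. S. Huh and K. Kandasamy. Strategy-robust online learning in contextual pricing. arXiv:2511.19842.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[14] J. Liu, Z. Huang and X. Wang. Learning optimal reserve price against non-myopic bidders. *NeurIPS*, 2018. arXiv:1804.11060.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

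[16] P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10(4), 1985.

[17] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[18] K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.

[19] A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
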